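\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\av}{\mathsf A}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\shape}{shape}

\title{\textbf{Histograms as Sufficient Statistics for Bayesian Mixtures:\\
a Three-Halves Law for the Number of Bins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian mixture is much cheaper to fit to a histogram than to the $n$ observations behind it. We determine when the two analyses give the same posterior distribution. Consider normal location--scale mixtures with any number of components, component scales at least $\sigma$, and sub-Gaussian spread $S$, and put $D=(S/\sigma)\log n$. For the best choice of $M$ bins, the largest expected squared Hellinger distance between the two posteriors, over all priors, has exact order $\min\{1,D^3/M^2\}$. For fixed $\sigma$ and $S$, a histogram therefore preserves every posterior if and only if $M/(\log n)^{3/2}\to\infty$. Below this threshold the two posteriors can be asymptotically singular, wherever the bins are placed. The same law holds for $\beta$-H\"older densities with $\beta\ge1$, with threshold $n^{3/(4\beta+2)}$. We also prove that, at a fixed true mixture, polylogarithmically many bins reproduce the posterior of the usual Dirichlet process mixture and mixture of finite mixtures, with no truncation of the prior.
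\end{abstract}

\section{Introduction}

Large samples are often stored or released as histograms. \citet{warr} fit a normal mixture directly to the bin counts, so that the cost of evaluating the likelihood does not grow with the sample size. They informally regard the histogram as a sufficient statistic. In their simulations, a few dozen bins bring the accuracy close to that of a Dirichlet process mixture (DPM) fitted to the raw data. Their theorem concerns a weaker property: a piecewise constant version of the fitted density contracts to the truth, with a guaranteed rate of at best $(\log n/n)^{1/3}$. It leaves open whether the analysis of the histogram can stand in for the analysis of the raw data.

We study this question in a strong form. We ask that the two posterior distributions, computed from the same sample, be close in Hellinger distance, and hence in total variation. All posterior probabilities then nearly agree, including those for the density within bins, the number of components and the mixing measure.

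Spreading each observation uniformly over a bin of width $\delta$ costs order $\delta^2$ per observation in squared Hellinger distance, which suggests that about $\sqrt n$ bins are needed. The correct number is far smaller. It is $D^{3/2}$, where $D$ is the number of features of the density that the sample can resolve. For a fixed nonparametric class of normal mixtures, $D$ has order $\log n$.

\subsection{Literature Review}

In a regular parametric model, grouping loses a fraction of order $\delta^2$ of the Fisher information \citep{fisher,lindley}; see \citet{heitjan} for a survey. Bayesian methods for binned data include those of \citet{lambert}, \citet{alston}, \citet{warr} and \citet{nieto}. For raw data, contraction rates of normal mixture posteriors were obtained by \citet{gv01}, \citet{kruijer} and \citet{shen}. Two posteriors can contract at the same rate and still be mutually singular, so rates do not settle our question.

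The closest work compares statistical experiments. \citet{carter} bounded the Le Cam distance between a sample from a smooth density, bounded away from zero, and its histogram. His randomization moves observations between bins. It compares the risks attainable in the two experiments, but not two posteriors computed from one sample. The notion relevant here is the insufficiency of a statistic \citep{lecam}, which asks that the conditional law of the sample given the statistic be nearly free of the parameter. Coresets \citep{huggins,lucic} also compress data for likelihood-based inference, but they keep weighted raw observations.

Our proofs are connected with empirical Bayes theory, because the shape of a density $f$ within a short bin is governed by its score $f'/f$. For sub-Gaussian mixing measures, \citet{jz} estimated the score with risk $O(\log^5 n/n)$, and \citet{pw} proved a lower bound of order $\log^2n/n$. \citet{cw} sharpened the upper bounds using weighted Bernstein inequalities. Our lower bound perturbs a normal mixing density, as does that of Polyanskiy and Wu, and Lemma~\ref{lem:deriv} adapts an argument of Jiang and Zhang. To obtain an upper bound with no spare logarithms, from counts alone, we bound the Hilbert--Schmidt norm of differentiation instead of its operator norm.

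\subsection{Our Contributions}

The first contribution is the exact order of the loss from binning for nonparametric normal mixtures (Theorem~\ref{thm:mix}). The upper bound holds for every prior, and the lower bound holds for every placement of the bins. The second is the same law for the H\"older densities considered by \citet{warr}, when $\beta\ge1$ (Theorem~\ref{thm:holder}). The third is agreement of the two posteriors at a fixed true density, for priors used in practice (Theorem~\ref{thm:fixed}). The fourth is an explicit procedure that turns a histogram into a sample with the same counts and nearly the same law as the raw data.

Section~\ref{sec:models} states the results, including an extension to several histograms. Section~\ref{sec:recon} describes the procedure, and Section~\ref{sec:disc} discusses scope. All proofs of theorems are in the Appendix.

\section{Models}\label{sec:models}

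\subsection{A Single Histogram}

Let $\theta$ have prior $\Pi$. Given $\theta$, let $\bm Y=(Y_1,\dots,Y_n)$ be i.i.d.\ with density $f_\theta$. The parameter may contain a mixing measure, hyperparameters or a model index. Nonrandom boundaries $\bm\tau$, with $-\infty=\tau_0<\dots<\tau_M=\infty$, define the bins $I_m=(\tau_{m-1},\tau_m]$. Let $Z_i$ be the index of the bin containing $Y_i$, and let $\bm v$ be the vector of counts. The \emph{regular binning} of a bounded interval $J$ consists of $M-2$ equal bins in $J$ and two outer bins.

The posterior $\Pi(\cdot\mid\bm v)=\Pi(\cdot\mid\bm Z)$ uses the multinomial likelihood, as in \citet{warr}. We write $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $h^2\le\TV\le\sqrt2\,h$. The loss from binning is
\[
\Delta(\Pi,\bm\tau)=\E\,h^2\bigl(\Pi(\cdot\mid\bm Y),\,\Pi(\cdot\mid\bm v)\bigr),
\]
where the expectation is under the joint law of $(\theta,\bm Y)$. A loss near $0$ means that the posteriors nearly coincide. A loss near $1$ means that they are nearly singular.

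For a function $f\ge0$, let $f|_I$ be its restriction to $I$, normalized to be a density. Under $f$, the law of $\bm Y$ given $\bm Z=\bm z$ is $P_f^{\bm z}=\bigotimes_i f|_{I_{z_i}}$. A \emph{reconstruction} is a family of laws $Q^{\bm z}$ on $\prod_iI_{z_i}$ that does not depend on $f$.

\subsection{The three-halves law}

A normal mixture is a density $f_G=\int N(\mu,s^2)\,G(d\mu,ds)$, where $G$ is any probability measure on $\R\times(0,\infty)$. Define
\[
\mathcal N(\sigma,S)=\Bigl\{f_G:\ G(s\ge\sigma)=1,\ \int e^{x^2/(4S^2)}f_G(x)\,dx\le2\Bigr\}.
\]
The numbers $\sigma$ and $S$ may depend on $n$.

\begin{theorem}\label{thm:mix}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $2\sigma\le S\le\sigma n^{1/4}$ and $3\le M\le n^{2/3}$, and put $D=(S/\sigma)\log n$.
\begin{enumerate}[label=(\alph*)]
\item For the regular binning $\bm\tau$ of $(-R,R]$, with $R=8S\sqrt{\log n}$, there is a reconstruction such that
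\[
\sup_{f\in\mathcal N(\sigma,S)}\E_f\,h^2(P_f^{\bm Z},Q^{\bm Z})\le C\,\frac{D^3}{M^2}.
\]
Every prior on $\mathcal N(\sigma,S)$ satisfies $\Delta(\Pi,\bm\tau)\le4CD^3/M^2$.
\item There is a prior $\Pi_n$ on $\mathcal N(\sigma,S)$, not depending on $M$, such that every $\bm\tau$ with at most $M$ bins satisfies
\[
\Delta(\Pi_n,\bm\tau)\ge c\min\{1,D^3/M^2\}.
\]
If $n\to\infty$ and $M/D^{3/2}\to0$, then $\Delta(\Pi_n,\bm\tau)\to1$ uniformly over these binnings.
\end{enumerate}
\end{theorem}

In particular,
\[
\inf_{\bm\tau}\ \sup_\Pi\ \Delta(\Pi,\bm\tau)\asymp\min\{1,D^3/M^2\}.
\]
The exponent has a simple explanation. A typical one of the $D$ resolvable features oscillates $D$ times across the histogram, so binning removes a fraction $(D/M)^2$ of the information about it. This moves its estimate by about $D/M$ posterior standard deviations. The squared displacements add up to $D^3/M^2$.

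The law is not special to normal kernels. Fix $\beta\ge1$, $0<c_-<1<c_+$ and $H>1$. Let $\mathcal H_\beta$ be the set of densities on $[0,1]$ with values in $[c_-,c_+]$ and $\beta$-H\"older norm at most $H$. For integer $\beta$, the condition is that $f^{(\beta-1)}$ be Lipschitz.

\begin{theorem}\label{thm:holder}
Both parts of Theorem~\ref{thm:mix} hold for $\mathcal H_\beta$, with $D=n^{1/(2\beta+1)}$, the regular binning of $(0,1]$, and constants depending on $(\beta,c_-,c_+,H)$.
\end{theorem}

Order $D$ bins already allow estimation at the minimax rate, as the proof shows. Thus, for $D\ll M\ll D^{3/2}$, the histogram retains the optimal rate while its posterior can be nearly singular to the raw-data posterior. For $\beta\ge1$, \citet{warr} take $M\asymp(n/\log n)^{1/3}$. This choice preserves all posteriors on $\mathcal H_\beta$ exactly when $\beta>7/4$.

\subsection{Agreement at a fixed true density}

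The loss $\Delta$ averages over the prior, and Theorem~\ref{thm:mix} bounds the component scales from below. We now remove both features. Let the data be i.i.d.\ from a fixed density $f_0$, with law $P_0$.

Consider a base law under which $\mu$ is normal and $1/s^2$ is independently gamma. We call a prior on $G$ \emph{standard} if it is one of the following:
\begin{itemize}
\item a Dirichlet process with this base law and fixed mass;
\item a mixture of finite mixtures \citep{mh} with $K$ independent components from this base law, symmetric Dirichlet weights with a fixed parameter, and $\Pi(K=k)\ge e^{-Ck\log k}$ for large $k$.
\end{itemize}
For true densities that are merely smooth, we use the following conditions, in which $\varepsilon_n=n^{-\beta/(2\beta+1)}(\log n)^t$, $\beta>1$ and $t\ge0$.
\begin{enumerate}
\item The tails satisfy $P_0(|Y|>x)\le Ce^{-x^c}$ for all $x>0$.
\item The prior satisfies $\int G(s<\sigma)\,\Pi(dG)\le Ce^{-c/\sigma}$ for all $\sigma>0$.
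\item For all large $n$,
\[
\Pi\Bigl(\int f_0\log\frac{f_0}{f_G}\le\varepsilon_n^2,\ \int f_0\log^2\frac{f_0}{f_G}\le\varepsilon_n^2\Bigr)\ge e^{-n\varepsilon_n^2}.
\]
\end{enumerate}
Condition 3 is the usual prior mass condition. \citet{kruijer} and \citet{shen} verify it for classes of $\beta$-smooth densities, under location mixtures with an inverse gamma prior on the common standard deviation. Those priors also satisfy Condition 2.

\begin{theorem}\label{thm:fixed}
For the regular binning of $(-R,R]$,
\[
\TV\bigl(\Pi(\cdot\mid\bm Y),\,\Pi(\cdot\mid\bm v)\bigr)\to0\quad\text{in $P_0$-probability}
\]
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The prior is standard, $f_0$ is a normal mixture whose mixing measure has compact support in $\R\times(0,\infty)$, $R=r\sqrt{\log n}$ for a large enough constant $r$, and $M/(\log n)^{9/2}\to\infty$.
\item Conditions 1--3 hold, $R=(\log n)^r$ for a large enough constant $r$, and $M\ge n^{3/(4\beta+2)}(\log n)^{t'}$ for a large enough constant $t'=t'(r,t)$.
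\end{enumerate}
\end{theorem}

The power of $n$ in (b) is the threshold of Theorem~\ref{thm:holder}.

\subsection{Multiple Histograms}

Suppose that $\theta$ determines $N$ densities in $\mathcal N(\sigma,S)$, and that the $N$ samples are independent given $\theta$. Sample $i$ has size $n_i$ and $M_i$ bins, subject to the conditions and the binning of Theorem~\ref{thm:mix}(a).

\begin{corollary}
For every joint prior, the expected squared Hellinger distance between the raw-data and histogram posteriors is at most $4C(S/\sigma)^3\sum_{i=1}^N(\log n_i)^3/M_i^2$.
\end{corollary}

\begin{proof}
Reconstruct each sample separately, use subadditivity of $h^2$ over products, and apply Lemma~\ref{lem:post}(a).
\end{proof}

The parameter may include a partition of the $N$ populations. The corollary therefore covers the posterior probabilities of homogeneity in the Dirichlet process clustering model of \citet{warr}, when its base measure is restricted to $\mathcal N(\sigma,S)$.

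\section{Reconstructing the Sample}\label{sec:recon}

This section gives the reconstruction for Theorem~\ref{thm:mix}(a). Rescale so that $\sigma=1$, and put
\[
L=\log n,\quad B=8\sqrt L,\quad J=(-R,R],\quad\delta=\frac{2R}{M-2},\quad n'=\lfloor n/3\rfloor,\quad\rho=\frac{100BL}{n'}.
\]
Only the case $\delta B\le1$ is needed. Let $\mathcal T$ be the space of real trigonometric polynomials of period $2R$ with angular frequencies at most $B$. Its dimension has order $BR\asymp D$. Let $\av$ replace a function by its average on each bin.

For a function $\hat F$ on a bin $I$, define the density $\shape_I(\hat F)=\hat q/\delta$ as follows. If $\av\hat F\le0$, set $\hat q=1$. Otherwise, let $\hat q$ be the $L^2(I)$ projection of $\hat F/\av\hat F$ onto the closed convex set
\[
\mathcal C=\{q:\ \av q=1,\ e^{-\delta B}\le q\le e^{\delta B}\}.
\]

\begin{algorithm}[h]
\caption{Reconstruction from a Histogram}\label{alg}
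\begin{algorithmic}[1]
\Require Labels $Z_1,\dots,Z_n$, obtainable from $\bm v$ by random ordering.
\State Merge consecutive bins in $J$ into blocks with lengths in $[1/B,3/B]$.
\State Divide the indices into three folds of size at least $n'$.
\For{each fold}
\State Take $n'$ labels from a second fold. Let $N_U$ be their count in block $U$.
\State Set $\hat w=\{\rho+N_U/(n'|U|)\}^{-1}$ on $U$.
\State Form the histogram density $\hat p$ on $J$ from $n'$ labels of the third fold.
\State Let $\hat u$ minimize $\int_J(\av g-\hat p)^2\hat w$ over $g\in\mathcal T$, with a fixed rule for ties.
\State For each $i$ in the current fold, draw $Y_i^*$ independently from $\shape_{I_{Z_i}}(\hat u+\rho)$.
\EndFor
\end{algorithmic}
\end{algorithm}

For a label in an outer bin, any fixed density on that bin may be used. Algorithm~\ref{alg} requires three least squares fits of dimension $O(D)$. Its output $\bm Y^*$ has the same labels as $\bm Y$, so
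\begin{equation}\label{eq:synthetic}
h^2\bigl(\text{law of }\bm Y,\ \text{law of }\bm Y^*\bigr)=\E_f\,h^2(P_f^{\bm Z},Q^{\bm Z}).
\end{equation}
Above the threshold, every statistic computed from $\bm Y^*$ therefore has nearly the distribution it would have on the raw data.

\section{Discussion}\label{sec:disc}

The results justify treating a histogram as a sufficient statistic for nonparametric normal mixtures, and they say how fine it must be. In terms of the bin width, $D^3/M^2\asymp\delta^2S(\log n)^2/\sigma^3$. For a fixed class, the requirement is $\delta\log n\to0$. The narrowest component matters much more than the sample size.

The lower bounds use a least favorable prior that depends on $n$. A particular prior may need fewer bins, and we do not claim that the exponent $9/2$ in Theorem~\ref{thm:fixed}(a) is optimal. We have not optimized constants, and we treat univariate data with bins fixed in advance. The results concern exact posteriors and do not address the mixing of samplers.

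\appendix

\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}

Throughout the Appendix, $n$ is large, $L=\log n$, and $\phi$ is the standard normal density. The constants $c,C$ may change from line to line. We write $\|g\|_w^2=\int_Jg^2w$ for a weight $w$, and $P_\theta^{\bm z}$ for $P_{f_\theta}^{\bm z}$. Four lemmas precede the proof.

\begin{lemma}[Posteriors and conditional laws]\label{lem:post}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every reconstruction, $\Delta\le4\,\E\,h^2(P_\theta^{\bm Z},Q^{\bm Z})$.
\item If $\theta'$ is drawn from $\Pi(\cdot\mid\bm Z)$, independently of $(\theta,\bm Y)$ given $\bm Z$, then
\[
(1-\Delta)^2\le\E\exp\Bigl\{-\sum_ih^2(f_\theta|_{I_{Z_i}},f_{\theta'}|_{I_{Z_i}})\Bigr\}.
\]
\item For data from any density $f_0$,
\[
\E_0\bigl[h^2(\Pi(\cdot\mid\bm Y),\Pi(\cdot\mid\bm Z))\bigm|\bm Z\bigr]\le12\int h^2(P_\theta^{\bm Z},P_{f_0}^{\bm Z})\,\Pi(d\theta\mid\bm Z).
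\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\bm z$. Put $\pi=\Pi(\cdot\mid\bm z)$, let $p_\theta$ be the density of $P_\theta^{\bm z}$, and set $\bar p=\int p_\theta\,d\pi$ and $\psi=\int\sqrt{p_\theta}\,d\pi\le\sqrt{\bar p}$. By Bayes' formula, $\Pi(\cdot\mid\bm y)$ has density $p_\theta(\bm y)/\bar p(\bm y)$ with respect to $\pi$. Hence
\[
\Delta_{\bm z}:=\int h^2(\Pi(\cdot\mid\bm y),\pi)\,\bar p(\bm y)\,d\bm y=1-\int\psi\sqrt{\bar p},\qquad
H_{\bm z}:=\iint h^2(p_\theta,p_{\theta'})\,d\pi\,d\pi=1-\int\psi^2.
\]
Thus $\Delta_{\bm z}\le H_{\bm z}\le4\int h^2(P_\theta^{\bm z},Q^{\bm z})\,d\pi$ by the triangle inequality, which gives (a). Cauchy--Schwarz gives $(1-\Delta_{\bm z})^2\le1-H_{\bm z}$. Part (b) follows from Jensen's inequality, because $1-h^2$ is multiplicative over products.

For (c), let $\eta$ be the integral on its right side and let $p_0$ be the density of $P_{f_0}^{\bm z}$. We have $\Delta_{\bm z}\le4\eta$, and $h^2(\bar p,p_0)\le\eta$ by convexity. Since $p_0\le2\bar p+2(\sqrt{p_0}-\sqrt{\bar p})^2$, the left side is at most $2\Delta_{\bm z}+4h^2(\bar p,p_0)\le12\eta$.
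\end{proof}

\begin{lemma}[Shapes within an interval]\label{lem:shape}
Let $F>0$ be Lipschitz on an interval $I$ of length $\delta$, with $|F'|\le BF$ for some $B\le1/\delta$.
\begin{enumerate}[label=(\alph*)]
\item If $\sqrt f$ is absolutely continuous on $I$, then
\[
\Bigl(\int_If\Bigr)h^2(f|_I,F|_I)\le C\delta^2\int_IF\,\bigl|(\sqrt{f/F})'\bigr|^2.
\]
For $f>0$, the last integral equals $\frac14\int_If\,|(\log(f/F))'|^2$.
\item If $\hat F$ is Lipschitz on $I$ and $e=\hat F-F$, then
\[
\Bigl(\int_IF\Bigr)h^2\bigl(F|_I,\shape_I(\hat F)\bigr)\le C\delta^2\int_I\frac{e'^2+B^2e^2}{F}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F$ varies on $I$ by a factor of at most $3$, so the Poincar\'e inequality holds with constant $C\delta^2$ for the weights $F$ and $1/F$.

For (a), put $a=1-h^2(f|_I,F|_I)$. The left side is at most $(1-a^2)\int_If=\min_{t}\int_IF(\sqrt{f/F}-t)^2$. Apply the Poincar\'e inequality.

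For (b), note that $q=F/\av F$ lies in $\mathcal C$. The left side is therefore at most $C(\av F)\int_I(\hat q-q)^2$. Suppose that $\av\hat F\ge\av F/2$. Projection onto $\mathcal C$ does not increase the distance to $q$, and
\[
\frac{\hat F}{\av\hat F}-q=\frac{(e-\av e)-(q-1)\av e}{\av\hat F}.
\]
The claim follows from the Poincar\'e inequality and $|q-1|\le2\delta B$. In the other case $|\av e|\ge\av F/2$, so $\delta\,\av F\le C\int_Ie^2/F$. The claim then follows from $|\hat q-q|\le3\delta B$.
\end{proof}

The next lemma uses an integration by parts familiar from the theory of orthogonal polynomials. Its bound does not depend on $\max w/\min w$, which is a power of $n$ in our application.

\begin{lemma}[Trace bound for differentiation]\label{lem:trace}
Let $w>0$ be Lipschitz and $2R$-periodic, with $|w'|\le Bw$. Let $\partial$ denote differentiation on the space $(\mathcal T,\|\cdot\|_w)$, of dimension $d$. Then $\|\partial\|_{\rm HS}^2\le\frac32B^2d$.
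\end{lemma}

\begin{proof}
For $g_1,g_2\in\mathcal T$, we have $\langle\partial g_1,g_2\rangle_w+\langle g_1,\partial g_2\rangle_w=-\int_Jg_1g_2w'$. Hence $\partial+\partial^*$ has operator norm at most $B$. The eigenvalues of $\partial$ do not depend on $w$: they are $i\omega$, with $\omega$ running over frequencies in $[-B,B]$. Therefore
\[
\tr(\partial^*\partial)=\tfrac12\tr\bigl((\partial+\partial^*)^2\bigr)-\tr(\partial^2)\le\tfrac12B^2d+B^2d.\qedhere
\]
\end{proof}

\begin{lemma}[A least favorable prior]\label{lem:lower}
Let $C_0\ge1$. Let $\xi=(\xi_1,\dots,\xi_d)$, with $d\ge L/C_0$, be real functions with mean zero under a density $f_0$. Suppose that their covariance matrix has norm at most $C_0$ and that $\sup_x\sum_j|\xi_j(x)|\le n^{2/5}$. Let $\theta$ be uniform on $\{-1,1\}^d$, and put
\[
f_\theta=f_0\,(1+\kappa n^{-1/2}\theta^\top\xi).
\]
Let $\mathcal I$ be a family of disjoint intervals, each contained in a bin and each of $f_0$-mass at least $n^{-9/10}$. Define a seminorm and a symmetric matrix $\Gamma$ by
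\[
|g|_*^2=\sum_{I\in\mathcal I}\min_t\int_I(g-t)^2f_0,\qquad a^\top\Gamma a=|a^\top\xi|_*^2.
\]
Suppose that $\|\Gamma\|\le C_0\gamma$ and $\tr\Gamma\ge\gamma d/C_0$ for some $\gamma>0$. If $\kappa\in(0,1]$ is small enough in terms of $C_0$, then
\[
(1-\Delta)^2\le1-(1-o(1))(1-e^{-c\gamma d}),
\]
where $c>0$ and the $o(1)$ sequence depend only on $C_0$ and $\kappa$. In particular, $\Delta\ge c\min\{1,\gamma d\}$, and $\Delta\to1$ if $\gamma d\to\infty$.
\end{lemma}

\begin{proof}
Take $\theta'$ as in Lemma~\ref{lem:post}(b), and put $X=|\Gamma^{1/2}(\theta-\theta')|$.

First consider a reference law under which $\bm Y\sim f_0^{\otimes n}$ is independent of $\theta$, while $\theta'$ is still drawn from $\Pi(\cdot\mid\bm Z)$. Given $\theta'$, the variable $X$ is a convex function of $\theta$ with Lipschitz constant $\lambda=\sqrt{C_0\gamma}$, and its second moment is at least $\tr\Gamma$. By the convex concentration inequality of \citet{talagrand}, it differs from its median by more than $t$ with probability at most $4e^{-t^2/(16\lambda^2)}$. Its median is therefore at least $\sqrt{\tr\Gamma}-8\lambda$. Thus the event $\{X<\frac12\sqrt{\gamma d/C_0}\}$ has reference probability at most $4e^{-d/(256C_0^2)}$.

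The likelihood ratio of the actual law to the reference law has second moment at most $e^{\kappa^2C_0d}$. By Cauchy--Schwarz, for small $\kappa$ the same event has actual probability $o(1)$.

Put $a_\theta=\kappa n^{-1/2}\theta^\top\xi$, so that $|a_\theta|\le n^{-1/10}$. On this range, $t\mapsto\log(1+t)-t$ is $2n^{-1/10}$-Lipschitz. Hence
\[
|\log(1+a_\theta)-a_\theta|_*\le2n^{-1/10}|a_\theta|_*\le2n^{-1/10}\kappa\sqrt{C_0\gamma d/n}.
\]
Since $|a_\theta-a_{\theta'}|_*=\kappa n^{-1/2}X$, we get $n\,|\log(f_\theta/f_{\theta'})|_*^2\ge c\gamma d$ with probability $1-o(1)$.

All the $f_\theta$ are within a factor of $2$ of $f_0$. Consequently, for each bin,
\[
\Bigl(\int_{I_m}f_0\Bigr)h^2(f_\theta|_{I_m},f_{\theta'}|_{I_m})\ge c\min_t\int_{I_m}\{\log(f_\theta/f_{\theta'})-t\}^2f_0.
\]
By Chernoff's bound, with probability $1-o(1)$ every bin containing a member of $\mathcal I$ has $v_m\ge\frac n4\int_{I_m}f_0$. Summing over these bins shows that, with probability $1-o(1)$, the sum in Lemma~\ref{lem:post}(b) is at least $c\gamma d$.
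\end{proof}

\subsection*{The upper bound}

We use the notation of Section~\ref{sec:recon}, with $d=\dim\mathcal T$, so that $\delta^2B^2d\asymp D^3/M^2$. We may assume that this quantity is below a small absolute constant, since otherwise the claim is trivial. It is at least $cn^{-4/3}$, so additive errors of order $n^{-2}$ are harmless.

\emph{Step 1: periodization.} Every $f\in\mathcal N(1,S)$ has the form $\phi*\nu$ for a probability measure $\nu$. Let $u(x)=\sum_{k\in\mathbb Z}f(x+2Rk)$, regarded as a density on $J$. Then $\TV(f,u)=P_f(Y\notin J)\le2n^{-16}$. By \eqref{eq:synthetic}, data processing and the triangle inequality, it suffices to treat data drawn from $u$.

Put $F=u+\rho$. We have
\begin{equation}\label{eq:facts}
(\log u)''\ge-1,\qquad|F'|\le BF,\qquad u=u_B+r\ \text{ with }\ u_B\in\mathcal T,\ \ |r|+|r'|\le Cn^{-16}.
\end{equation}
The first statement holds because $e^{x^2/2}u(x)$ is the Laplace transform of a positive measure. For the second, split $|\phi'(t)|=|t|\phi(t)$ at $|t|=B$ to get $|u'|\le Bu+Ce^{-B^2/4}$, and note that $e^{-B^2/4}=n^{-16}$. For the third, truncate the Fourier series of $u$, whose coefficient at frequency $\omega$ has modulus at most $e^{-\omega^2/2}/(2R)$.

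\emph{Step 2: the cost of adding $\rho$.} By Lemma~\ref{lem:shape}(a), periodic integration by parts and \eqref{eq:facts},
\begin{align}
\sum_{I_m\subset J}\Bigl(\int_{I_m}u\Bigr)h^2(u|_{I_m},F|_{I_m})
&\le C\delta^2\int_J\frac{\rho^2u'^2}{uF^2}=C\delta^2\int_J\Bigl(\frac{\rho u}F\Bigr)'(\log u)'\notag\\
&=-C\delta^2\int_J\frac{\rho u}F(\log u)''\le C\delta^2\rho R\le\frac{C\delta^2B^2d}n.\label{eq:floor}
\end{align}

\emph{Step 3: the weights.} Fix a fold. For a block $U$, put $t_U=n'\int_UF$. Then $t_U\ge100L$ and $t_U\ge\E N_U$. Bernstein's inequality gives
\[
P(|N_U-\E N_U|>t_U/2)\le2e^{-3t_U/28}\le2n^{-10}.
\]
There are at most $n$ blocks, and $F$ varies by a bounded factor on each. Thus, outside an event of probability $2n^{-9}$, we have $cw\le\hat w\le Cw$, where $w=1/F$. The exceptional event contributes at most $2n^{-8}$ to the total loss. We condition on such a $\hat w$.

\emph{Step 4: least squares.} For $g\in\mathcal T$, the Poincar\'e inequality and Lemma~\ref{lem:trace} give
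\[
\|g-\av g\|_w\le C\delta\|g'\|_w\le C\delta B\sqrt d\,\|g\|_w\le\tfrac12\|g\|_w.
\]
Hence $\|\av g\|_{\hat w}\asymp\|g\|_w$. The minimizer is therefore $\hat u=\mathsf S\hat p$, where $\mathsf S$ is the $\hat w$-orthogonal projection onto $\av\mathcal T$ followed by $\av^{-1}$. It satisfies $\|\mathsf S\psi\|_w\le C\|\psi\|_{\hat w}$, and $\mathsf S\av g=g$ for $g\in\mathcal T$.

If $\psi$ is constant on bins, then $\langle\hat p,\psi\rangle_{\hat w}$ is the average of $n'$ independent copies of $(\psi\hat w)(Y)$. Its variance is at most $C\|\psi\|_{\hat w}^2/n$, because $u\hat w\le C$. It follows that the centered vector $\zeta=\mathsf S(\hat p-\av u)$ has covariance operator at most $C/n$ times the identity on $(\mathcal T,\|\cdot\|_w)$. By Lemma~\ref{lem:trace},
\[
\E\bigl(\|\zeta'\|_w^2+B^2\|\zeta\|_w^2\bigr)\le\frac Cn\bigl(\|\partial\|_{\rm HS}^2+B^2d\bigr)\le\frac{CB^2d}n.
\]
The error is $e=\hat u-u=\zeta+\mathsf S\av r-r$. By \eqref{eq:facts}, $\|r\|_w+\|r'\|_w\le n^{-14}$. Also $\|\mathsf S\av r\|_w\le Cn^{-14}$, and the derivative of $\mathsf S\av r$ has norm at most $CB\sqrt d\,n^{-14}$. Thus
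\begin{equation}\label{eq:ls}
\E\bigl(\|e'\|_w^2+B^2\|e\|_w^2\bigr)\le CB^2d/n.
\end{equation}

\emph{Step 5: summation.} For $i$ in the current fold, $Z_i$ is independent of $\hat u$. Combine \eqref{eq:floor}, Lemma~\ref{lem:shape}(b) and \eqref{eq:ls}, using $u\le F$, to obtain
\[
\E\,h^2\bigl(u|_{I_{Z_i}},\shape_{I_{Z_i}}(\hat u+\rho)\bigr)\le C\delta^2B^2d/n.
\]
Given $\bm Z$, both $P_u^{\bm Z}$ and $Q^{\bm Z}$ are product measures. Summing over $i$ proves the first claim of (a). The second follows from Lemma~\ref{lem:post}(a).

\subsection*{The lower bound}

Rescale so that $S=1$ and $n^{-1/4}\le\sigma\le1/2$. Replacing $M$ by $\max\{M,\lceil C_1D\rceil\}$, we may assume that $M\ge C_1D$ for a large constant $C_1$. This does not affect either claim, because $D\to\infty$.

Let $f_0=\phi$, $k=\lfloor\sqrt L/100\rfloor$ and $\Omega=k\lfloor1/\sigma\rfloor$. For $z=a+i\omega$, with integers $|a|\le k$ and $\Omega<\omega\le2\Omega$, define
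\[
\chi_z(x)=e^{zx-a^2}.
\]
Their real and imaginary parts form a vector $\xi^0$ of dimension $d=2(2k+1)\Omega\asymp D$. Direct calculation gives
\[
|\chi_z(x)|^2\phi(x)=\phi(x-2a),\qquad\Bigl|\int\chi_z\overline{\chi_{z'}}\,\phi\Bigr|=e^{-|z-z'|^2/2}.
\]
The Gram matrix has bounded absolute row sums, and hence bounded norm. Since $\chi_z'=z\chi_z$ and $|z|\le3\Omega$, every $b\in\R^d$ satisfies
\begin{equation}\label{eq:bessel}
\int(b^\top\xi^0)^2\phi\le C|b|^2,\qquad\int|(b^\top\xi^0)'|^2\phi\le C\Omega^2|b|^2.
\end{equation}

\emph{Step 1: the matrix $\Gamma$.} Divide $(-2k,2k)$ into $4M$ open intervals of length $\delta=k/M$. Let $\mathcal I$ consist of those containing no bin boundary. There are at least $3M$ of them, each with mass at least $\delta\phi(2k)\ge n^{-9/10}$. Put $\gamma=\delta^2\Omega^2\asymp D^2/M^2$. For large $C_1$ we have $3\Omega\delta\le1/2$, and $\phi$ varies by a bounded factor on each interval.

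Let $\Gamma^0$ be the matrix of Lemma~\ref{lem:lower} for $\xi^0$. The Poincar\'e inequality and \eqref{eq:bessel} give $\|\Gamma^0\|\le C\gamma$. For $x,y\in I\in\mathcal I$, we have $|\chi_z(x)-\chi_z(y)|\ge\frac12\Omega|x-y|\,|\chi_z(y)|$. Hence
\[
\min_{t\in\mathbb C}\int_I|\chi_z-t|^2\phi=\frac{\iint_{I\times I}|\chi_z(x)-\chi_z(y)|^2\phi(x)\phi(y)\,dx\,dy}{2\int_I\phi}\ge c\gamma\int_I\phi(y-2a)\,dy.
\]
On $(-2k,2k)$ we have $\sum_a\phi(y-2a)\ge\phi(1)$. Summing over $z$ and $I$ gives $\tr\Gamma^0\ge c\gamma\Omega k\ge c\gamma d$.

\emph{Step 2: realization by mixtures.} Put $\lambda=1-\sigma^2\ge3/4$. Let $X\sim N(0,\lambda)$ and $Y\mid X\sim N(X,\sigma^2)$. Then $Y\sim\phi$ and $X\mid Y\sim N(\lambda Y,\lambda\sigma^2)$. The function
\[
\eta_z(x)=\exp\{zx/\lambda-z^2\sigma^2/(2\lambda)-a^2\}
\]
satisfies $\E[\eta_z(X)\mid Y]=\chi_z(Y)$. Since $\omega\sigma\le2k$, we have $|\eta_z(x)|\le\exp(4k|x|/3+8k^2/3)$. Thus $|\eta_z(x)|\le n^{1/8}$ for $|x|\le8\sqrt L$. Also $\E|\eta_z(X)|^4\le n$, so Cauchy--Schwarz gives $\E[|\eta_z(X)|^2;|X|>8\sqrt L]\le n^{-14}$.

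Set the real and imaginary parts of the $\eta_z$ to zero for $|x|>8\sqrt L$, and center them under the law of $X$. Call the resulting vector $\eta$, and put $\xi(y)=\E[\eta(X)\mid Y=y]$. Both $\sum_j|\eta_j|$ and $\sum_j|\xi_j|$ are at most $2dn^{1/8}\le n^{2/5}$. Up to an additive constant, $\xi_j$ differs from $\xi_j^0$ by at most $n^{-7}$ in $L^2(\phi)$. Since $\sqrt d\,n^{-7}=o(\sqrt\gamma)$, the bounds on the covariance matrix and on $\Gamma^0$ carry over to $\xi$.

The density $f_\theta=\phi\,(1+\kappa n^{-1/2}\theta^\top\xi)$ is the mixture of the laws $N(x,\sigma^2)$ over the probability measure $\{1+\kappa n^{-1/2}\theta^\top\eta(x)\}N(0,\lambda)(dx)$. Moreover, $\int e^{x^2/4}f_\theta\le\sqrt2\,(1+n^{-1/10})\le2$. Hence $f_\theta\in\mathcal N(\sigma,1)$. These densities do not depend on the bins. Lemma~\ref{lem:lower}, with $\gamma d\asymp D^3/M^2$, proves (b).\qed

\section{Proof of Theorem \ref{thm:holder}}

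\emph{Upper bound.} We may assume that $M\ge C_1D$ for a large $C_1$. Let $k=\lceil\beta\rceil$. Divide the bins in $(0,1]$ into $k\lceil D\rceil$ runs of consecutive bins, with lengths within a factor of $2$ of each other. Group the runs $k$ at a time. On each group, interpolate the empirical distribution function of half the sample at the $k+1$ endpoints by a polynomial of degree at most $k$. Let $\hat f$ be its derivative. This estimator uses only bin labels.

The map from run masses to $\hat f$ is linear, and it reproduces polynomials of degree less than $k$. By Lagrange's formula, changing the masses by at most $t$ changes $\hat f$ by at most $CDt$ and $\hat f'$ by at most $CD^2t$. On each group, $f$ differs from its Taylor polynomial by $O(D^{-\beta})$, and the derivatives differ by $O(D^{1-\beta})$. Each run frequency has variance $O(1/(nD))$. For $e=\hat f-f$ and almost every $x$, it follows that
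\[
\E\,e(x)^2\le C(D^{-2\beta}+D/n)\le CD/n,\qquad\E\,e'(x)^2\le C(D^{2-2\beta}+D^3/n)\le CD^3/n.
\]
Reconstruct each half of the sample from $\shape_I(\hat f)$, with $\hat f$ computed from the other half and $B=H/c_-$. Lemma~\ref{lem:shape}(b), with $F=f$, bounds the expected loss per observation by $CD^3/(nM^2)$. Sum over observations and apply Lemma~\ref{lem:post}(a).

\emph{Lower bound.} As before, assume that $M\ge C_1D$. Let $f_0=1$ on $[0,1]$ and $d=\lceil D\rceil$. Choose a smooth $\psi$ with compact support in $(0,1)$, integral zero, and slope $1$ on $[1/4,3/4]$. Put $\xi_j(x)=\sqrt d\,\psi(dx-j+1)$ for $1\le j\le d$.

The supports are disjoint, so the covariance matrix is bounded and $\sum_j|\xi_j|\le C\sqrt d\le n^{2/5}$. The H\"older norm of $f_\theta-1$ is at most $C\kappa n^{-1/2}d^{\beta+1/2}\le C\kappa$. Hence $f_\theta\in\mathcal H_\beta$ for small $\kappa$.

Divide $(0,1)$ into $4M$ open intervals of length $\delta=1/(4M)$, and let $\mathcal I$ consist of those containing no bin boundary. With $\gamma=d^2\delta^2$, the Poincar\'e inequality gives $\|\Gamma\|\le C\gamma$. At least three quarters of the intervals belong to $\mathcal I$. For large $C_1$, at least three eighths lie where some $\xi_j$ has constant slope $d^{3/2}$. Each interval with both properties contributes $d^3\delta^3/12$ to the trace, so $\tr\Gamma\ge c\gamma d$. Lemma~\ref{lem:lower} completes the proof.\qed

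\section{Proof of Theorem \ref{thm:fixed}}

Here $J=(-R,R]$, and $\|\cdot\|$ and $\|\cdot\|_J$ are the norms of $L^2(\R)$ and $L^2(J)$. Put $B=8\sqrt L$, $\rho_0=n^{-32}$ and $\Lambda=L^{3/2}/\sigma$, and assume that $1\le R/\sigma\le n$. A \emph{$\sigma$-mixture} is a normal mixture with all scales at least $\sigma$.

For a $1$-mixture $f=\phi*\nu$, define $b_f\ge0$ by $f=\phi(b_f)$. Jensen's inequality under the probability measure $\phi(x-t)\nu(dt)/f(x)$ gives $\exp\{\frac12(f'/f)^2\}\le1/(\sqrt{2\pi}f)$. Thus $|f'/f|\le b_f$. Differentiating $b_f^2=-\log(2\pi f^2)$ then shows that $b_f$ is $1$-Lipschitz. Treating the cases $b_f\le B$ and $b_f>B$ separately gives $|f'|\le B(f+\rho_0)$ and $|(\sqrt{f+\rho_0}-\sqrt f)'|\le CB\sqrt{\rho_0}$. For $\sigma=1$, we therefore have
\begin{equation}\label{eq:tiny}
\|\sqrt{f+\rho_0}-\sqrt f\|_J+\|(\sqrt{f+\rho_0}-\sqrt f)'\|_J\le1/n.
\end{equation}
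The score bound above and the recursion in the next proof come from \citet{jz}.

\begin{lemma}[Derivatives of mixtures]\label{lem:deriv}
For any two $\sigma$-mixtures $f$ and $g$,
\[
\|(\sqrt f-\sqrt g)'\|_J\le C\Lambda\bigl(\|\sqrt f-\sqrt g\|+1/n\bigr).
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and assume $f\ne g$. Put $F_1=f+\rho_0$, $F_2=g+\rho_0$, $F=F_1+F_2$, and $a_j^2=\int|(f-g)^{(j)}|^2/F$. Since $|F'|\le BF$, integration by parts gives $a_j^2\le a_{j-1}(a_{j+1}+Ba_j)$. That is,
\[
a_{j+1}/a_j\ge a_j/a_{j-1}-B.
\]
Let $k=\lceil L\rceil$. If $a_1>2Bka_0$, then the next $k$ ratios are at least $Bk$. In that case
\[
a_1\le\frac{a_{k+1}}{(Bk)^k}\le\frac{C\rho_0^{-1/2}\|\phi^{(k+1)}\|}{(Bk)^k}\le\frac{Cn^{16}\sqrt{(k+1)!}}{(Bk)^k}\le\frac1n.
\]
In either case $a_1\le2Bka_0+1/n$. Also $a_0\le\sqrt2\,\|\sqrt f-\sqrt g\|$. At points where $F_1\ge F_2$,
\[
2|(\sqrt{F_1}-\sqrt{F_2})'|\le\frac{|f'-g'|}{\sqrt{F_1}}+|F_2'|\Bigl(\frac1{\sqrt{F_2}}-\frac1{\sqrt{F_1}}\Bigr)\le\frac{\sqrt2\,|f'-g'|}{\sqrt F}+B|\sqrt f-\sqrt g|.
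\]
The final bound holds at the other points by symmetry. Take $L^2$ norms and use \eqref{eq:tiny}.
\end{proof}

\begin{lemma}[A criterion for agreement]\label{lem:crit}
Let $W\to\infty$, $nP_0(Y\notin J)\to0$ and $D_+=R\Lambda$. Assume the following.
\begin{enumerate}[label=(\roman*)]
\item With $P_0$-probability tending to one, $\int\prod_i(f_G/f_0)(Y_i)\,\Pi(dG)\ge e^{-W}$.
\item $n\int G(s<\sigma)\,\Pi(dG)\le e^{-2W}$.
\item The function $\sqrt{f_0}$ is absolutely continuous on $J$, and some $\sigma$-mixture $g$ satisfies
\[
\|\sqrt{f_0}-\sqrt g\|+\Lambda^{-1}\|(\sqrt{f_0}-\sqrt g)'\|_J\le C\sqrt{W/n}.
\]
\end{enumerate}
If $D_+^2(D_++W)/M^2\to0$, then the conclusion of Theorem~\ref{thm:fixed} holds.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$. The bin width $\delta$ satisfies $\delta\Lambda\asymp D_+/M\to0$. Put $F=g+\rho_0$. Let $Q^{\bm z}=\bigotimes_iF|_{I_{z_i}}$ when no label is in an outer bin.

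Consider a partition of $J$ into intervals of length at most $\ell\le1/B$, and a density $f$ with $\sqrt f$ absolutely continuous on $J$. We have
\[
\sqrt F\,(\sqrt{f/F})'=(\sqrt f-\sqrt F)'-(\sqrt f-\sqrt F)\,F'/(2F).
\]
Lemma~\ref{lem:shape}(a) and \eqref{eq:tiny} therefore give
\begin{equation}\label{eq:cond}
\sum_IP_f(I)\,h^2(f|_I,F|_I)\le C\ell^2\bigl\{\|(\sqrt f-\sqrt g)'\|_J^2+B^2\|\sqrt f-\sqrt g\|^2+B^2n^{-2}\bigr\}.
\end{equation}
Take $f=f_0$ and the partition into bins. By (iii), $n$ times the right side is $O(\delta^2\Lambda^2W)=o(1)$. Hence
\begin{equation}\label{eq:truth}
h(P_{f_0}^{\bm Z},Q^{\bm Z})\to0\quad\text{in $P_0$-probability}.
\end{equation}
For a $1$-mixture $f$, Lemma~\ref{lem:deriv} bounds the right side of \eqref{eq:cond} by $C\ell^2\Lambda^2(\|\sqrt f-\sqrt g\|^2+n^{-2})$.

\emph{Step 1: localization.} Merge the bins in $J$ into blocks with lengths in $[c_1/\Lambda,3c_1/\Lambda]$, where $c_1$ is a small constant. Together with $J^c$, these form $k\le CD_+$ cells. Let $p_f$ be their probability vector under $f$, and let $\hat p$ be their empirical frequency vector. \citet{agrawal} proves that $\E_f\exp\{t\,\mathrm{KL}(\hat p,p_f)\}\le(1-t/n)^{-(k-1)}$ for $0\le t<n$. Take $t=n/2$ and use $2h^2\le\mathrm{KL}$. With $x=k+2W$, this gives
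\[
P_f\{nh^2(\hat p,p_f)>x\}\le e^{-2W}\qquad\text{for every }f.
\]
Let $\mathcal E$ be the event that the outer bins are empty and $nh^2(\hat p,p_{f_0})\le x$. Then $P_0(\mathcal E)\to1$. We claim that every $1$-mixture $f$ satisfies
\begin{equation}\label{eq:claim}
P_f\bigl\{\mathcal E,\ h^2(P_f^{\bm Z},Q^{\bm Z})>C\delta^2\Lambda^2x\bigr\}\le e^{-2W}.
\end{equation}
Note that $\delta^2\Lambda^2x\to0$ by hypothesis.

If $nh^2(p_f,p_{f_0})>4x$, then $P_f(\mathcal E)\le e^{-2W}$ and the claim holds. Suppose otherwise. On each block $U$,
\[
\int_U(\sqrt f-\sqrt F)^2\le4P_f(U)\,h^2(f|_U,F|_U)+2\Bigl\{P_f(U)^{1/2}-\Bigl(\int_UF\Bigr)^{1/2}\Bigr\}^2.
\]
By (iii) and \eqref{eq:tiny}, the last terms sum to $O(x/n)$. Similarly, $P_f(J^c)+P_g(J^c)=O(x/n)$. Applying \eqref{eq:cond} to the blocks yields
\[
\|\sqrt f-\sqrt g\|^2\le Cc_1^2\|\sqrt f-\sqrt g\|^2+Cx/n.
\]
For small $c_1$, we conclude that $\|\sqrt f-\sqrt g\|^2\le Cx/n$.

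\emph{Step 2: concentration.} Put $X_i=h^2(f|_{I_{Z_i}},F|_{I_{Z_i}})$ if $Y_i\in J$, and $X_i=0$ otherwise. On $\mathcal E$, we have $h^2(P_f^{\bm Z},Q^{\bm Z})\le\sum_iX_i$. Applying \eqref{eq:cond} to the bins gives $n\E_fX_1\le C\delta^2\Lambda^2x$.

Lemma~\ref{lem:shape}(a) and the Lipschitz property of $b_f$ give $X_i\le C_2\delta^2\{B^2+b_f(Y_i)^2\}$. Let $t=1/(2C_2\delta^2B^2)$. When $b_f(Y_i)\le B$, we have $tX_i\le1$ and $e^{tX_i}\le1+2tX_i$. Otherwise $tX_i\le b_f(Y_i)^2/4$, and
\[
\int_{J\cap\{b_f>B\}}e^{b_f^2/4}f\le2Re^{-B^2/4}\le1/n.
\]
Thus $\E_f\exp(t\sum_iX_i)\le\exp(2tn\E_fX_1+1)$. By Markov's inequality, $\sum_iX_i$ exceeds $2n\E_fX_1+(2W+1)/t$ with probability at most $e^{-2W}$. This proves \eqref{eq:claim}.

\emph{Step 3: narrow components.} For a general $G$, let $w=G(s<1)$. Let $\tilde f$ be the mixture obtained by conditioning $G$ on $s\ge1$, with $\tilde f=\phi$ if $w=1$. The laws of the samples from $f_G$ and $\tilde f$ differ by at most $nw$ in total variation. Hence $\E_{f_G}\TV(P_{f_G}^{\bm Z},P_{\tilde f}^{\bm Z})\le2nw$. For fixed $\epsilon>0$ and large $n$, \eqref{eq:claim} gives
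\[
P_{f_G}\bigl\{\mathcal E,\ h(P_{f_G}^{\bm Z},Q^{\bm Z})>2\epsilon\bigr\}\le e^{-2W}+nw+2nw/\epsilon^2.
\]
Let $\mathcal B$ be the set of pairs $(G,\bm z)$ described in the braces. By (ii), its probability under the Bayesian joint law is $O(e^{-2W})$.

\emph{Step 4: transfer to $P_0$.} Let $m(\bm z)$ be the prior predictive probability of $\bm z$, and let $\mathcal A$ be the event in (i). Then $m(\bm z)\ge e^{-W}P_0(\bm z)P_0(\mathcal A\mid\bm z)$. So the event $\mathcal A'=\{m(\bm Z)\ge\frac12e^{-W}P_0(\bm Z)\}$ has $P_0$-probability tending to one. Moreover,
\[
\E_0\bigl[\Pi\{(G,\bm Z)\in\mathcal B\mid\bm Z\};\ \mathcal A'\bigr]\le2e^W\cdot O(e^{-2W})\to0.
\]
Since $\epsilon$ is arbitrary, this and \eqref{eq:truth} show that $\int h^2(P_{f_G}^{\bm Z},P_{f_0}^{\bm Z})\,\Pi(dG\mid\bm Z)\to0$ in probability. Apply Lemma~\ref{lem:post}(c).
\end{proof}

It remains to verify the criterion in the two cases of the theorem. In both, $nP_0(Y\notin J)\to0$ for large $r$.

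\emph{Case (a).} Let $\Theta$ be the support of the true mixing measure. All mixtures over $\Theta$ belong to one fixed class $\mathcal N(\sigma_*,S_*)$. By Step 1 of the upper bound in Appendix~\ref{app:mix}, such a mixture is determined to within $n^{-3}$ in $L^1$ by $O(L)$ Fourier coefficients. These are integrals of continuous functions against the mixing measure. Carath\'eodory's theorem thus gives a mixing measure $G_1$ with $k\asymp L$ atoms in $\Theta$, zero weights allowed, such that $\|f_{G_1}-f_0\|_1\le n^{-3}$.

A square of side $n^{-4}$ meeting $\Theta$ has base probability at least $cn^{-8}$. A Dirichlet vector of length $O(L)$, with parameters in $[n^{-9},C]$, lies within $\ell^1$ distance $n^{-4}$ of any given probability vector with probability at least $e^{-CL^2}$ \citep[Lemma G.13]{gv17}. For the Dirichlet process, apply this to the masses of the squares of a grid that contain the atoms of $G_1$, together with the mass of their complement. For the mixture of finite mixtures, take $K=k$, place each component in the square of the corresponding atom, and apply it to the weights. In both cases, the set $\mathcal U=\{G:\|f_G-f_0\|_1\le n^{-2}\}$ has prior mass at least $e^{-CL^2}$.

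Under the prior conditioned on $\mathcal U$, the law of $\bm Y$ is within $1/n$ of $f_0^{\otimes n}$ in total variation. Its density therefore exceeds $\frac12f_0^{\otimes n}$ with $P_0$-probability at least $1-2/n$. This gives (i) with $W=CL^2$.

The gamma tail gives $\int G(s<\sigma)\,d\Pi\le Ce^{-c/\sigma^2}$, so (ii) holds with $\sigma=c'/L$ for small $c'$. Condition (iii) holds with $g=f_0$. Finally, $D_+\asymp L^3$, so $D_+^2(D_++W)/M^2\asymp L^9/M^2\to0$.

\emph{Case (b).} Condition 3 implies (i) with $W_n=3n\varepsilon_n^2$, by the standard evidence bound \citep[Lemma 8.1]{ggv}. Condition 2 gives (ii) with $\sigma_n=c'/W_n$ for small $c'$.

By Markov's inequality, $\Pi\{G(s<\sigma_n)>1/n\}\le e^{-2W_n}<e^{-n\varepsilon_n^2}$. Some $G$ in the set of Condition 3 therefore has $G(s<\sigma_n)\le1/n$. Conditioning it on $s\ge\sigma_n$ gives a $\sigma_n$-mixture $g_n$ with $h(f_0,g_n)\le C\varepsilon_n$.

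Put $n_j=2^jn$ and $\Lambda_n=(\log n)^{3/2}/\sigma_n$. Apply Lemma~\ref{lem:deriv} with $n_{j+1}$ in place of $n$, keeping $J$ fixed. This gives
\[
\sum_{j\ge0}\bigl\|(\sqrt{g_{n_{j+1}}}-\sqrt{g_{n_j}})'\bigr\|_J\le C\sum_{j\ge0}\Lambda_{n_j}\varepsilon_{n_j}\le C\Lambda_n\varepsilon_n.
\]
The last step holds because $\Lambda_n\varepsilon_n$ is a constant multiple of $n^{(1-\beta)/(2\beta+1)}(\log n)^{3t+3/2}$ and $\beta>1$. Since $\sqrt{g_{n_j}}\to\sqrt{f_0}$ in $L^2$, a version of $\sqrt{f_0}$ is absolutely continuous on $J$, and (iii) holds with $g=g_n$.

Finally, $W_n\le CD_+$ and $D_+\asymp n^{1/(2\beta+1)}L^{r+2t+3/2}$. Lemma~\ref{lem:crit} applies whenever $t'>\frac32(r+2t+\frac32)$.\qed

\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{agrawal} Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}, 66:6297--6302.

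\bibitem[Alston and Mengersen(2010)]{alston} Alston, C. L. and Mengersen, K. L. (2010). Allowing for the effect of data binning in a Bayesian normal mixture model. \emph{Computational Statistics and Data Analysis}, 54:916--923.

\bibitem[Carter(2002)]{carter} Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. \emph{Annals of Statistics}, 30:708--730.

\bibitem[Chen and Wu(2026)]{cw} Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. Preprint.

\bibitem[Fisher(1922)]{fisher} Fisher, R. A. (1922). On the mathematical foundations of theoretical statistics. \emph{Philosophical Transactions of the Royal Society A}, 222:309--368.

\bibitem[Ghosal et al.(2000)]{ggv} Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28:500--531.

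\bibitem[Ghosal and van der Vaart(2001)]{gv01} Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics}, 29:1233--1263.

\bibitem[Ghosal and van der Vaart(2017)]{gv17} Ghosal, S. and van der Vaart, A. W. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem[Heitjan(1989)]{heitjan} Heitjan, D. F. (1989). Inference from grouped continuous data: a review. \emph{Statistical Science}, 4:164--179.

\bibitem[Huggins et al.(2016)]{huggins} Huggins, J., Campbell, T., and Broderick, T. (2016). Coresets for scalable Bayesian logistic regression. \emph{Advances in Neural Information Processing Systems}, 29.

\bibitem[Jiang and Zhang(2009)]{jz} Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Annals of Statistics}, 37:1647--1684.

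\bibitem[Kruijer et al.(2010)]{kruijer} Kruijer, W., Rousseau, J., and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electronic Journal of Statistics}, 4:1225--1257.

\bibitem[Lambert and Eilers(2009)]{lambert} Lambert, P. and Eilers, P. H. C. (2009). Bayesian density estimation from grouped continuous data. \emph{Computational Statistics and Data Analysis}, 53:1388--1399.

\bibitem[Le Cam(1974)]{lecam} Le Cam, L. (1974). On the information contained in additional observations. \emph{Annals of Statistics}, 2:630--649.

\bibitem[Lindley(1950)]{lindley} Lindley, D. V. (1950). Grouping corrections and maximum likelihood equations. \emph{Proceedings of the Cambridge Philosophical Society}, 46:106--110.

\bibitem[Lucic et al.(2018)]{lucic} Lucic, M., Faulkner, M., Krause, A., and Feldman, D. (2018). Training Gaussian mixture models at scale via coresets. \emph{Journal of Machine Learning Research}, 18(160):1--25.

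\bibitem[Miller and Harrison(2018)]{mh} Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. \emph{Journal of the American Statistical Association}, 113:340--356.

\bibitem[Nieto-Barajas(2026)]{nieto} Nieto-Barajas, L. E. (2026). The Dirichlet process as sampling distribution. arXiv:2607.26185.

\bibitem[Polyanskiy and Wu(2021)]{pw} Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

\bibitem[Shen et al.(2013)]{shen} Shen, W., Tokdar, S. T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika}, 100:623--640.

\bibitem[Talagrand(1995)]{talagrand} Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205.

\bibitem[Warr et al.(2026)]{warr} Warr, R. L., Quintana, F. A., Guglielmi, A., and Beraha, M. (2026). Bayesian mixture models for histograms: with applications to large datasets. arXiv:2606.24001.

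\end{thebibliography}

\end{document}
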